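# How Many Scores Does Convex Learning from Partial Labels Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial-label learning, each instance comes with a bag of candidate labels that contains the true one. Cour, Sapp and Taskar (2011) gave a convex loss that is consistent when labels are deterministic and the ambiguity degree $\varepsilon$ is below one. It uses one real score for each of the $L$ labels. We ask how few scores allow the same guarantee, and show that the answer is governed by the bag size $k$. Among convex losses whose risk can be driven to zero, as theirs can, the minimum for large $L$ is exactly $\max\{k,\lfloor r(k-1)/(r-1)\rfloor\}$, where $r=\lceil 1/\varepsilon\rceil$. A fixed-point argument shows that no convex loss of any kind is consistent with fewer than $k$ scores once $\varepsilon L\ge 20k^2$. In that range the minimum over all convex losses is exactly $k$ if $\varepsilon<2/(k+1)$. For all parameter values it is $\Theta(\min\{k,1+\varepsilon L\})$.

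**Keywords:** partial labels, convex surrogates, consistency, calibration dimension, Tverberg partitions

## 1. Introduction

We study multiclass learning in which the label of a training instance is known only to lie in a small bag. In the motivating application of Cour et al. (2011), a screenplay lists the characters in a scene, and every face in that scene inherits the list. A series may have a large cast, yet the bags in their video experiments contain at most three names. Their Convex Loss for Partial Labels (CLPL) nevertheless learns one score for every member of the cast.

They show that CLPL is consistent if the label is a function of the input and no wrong label always accompanies it. Under these assumptions, neither convexity nor ambiguity alone calls for many scores. With exact labels, the convex loss $|u-y|$ needs a single score $u\in\mathbb R$. With a bag $\mathbf y$, so does the non-convex loss $\min_{a\in\mathbf y}|u-a|$. We ask what it costs to have convexity and ambiguity together. Our results are the following.

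- We give a consistent convex loss for bags of size at most $k$ that uses between $k$ and $2k-2$ scores, whatever the number of labels.
- We show that its dimension is exactly optimal, for large $L$, among losses whose risk can be driven to zero. For $\varepsilon=1/r$ this dimension is $\max\{k,\lfloor (k-1)/(1-\varepsilon)\rfloor\}$.
- We show that two standard alternatives need more. A compressed CLPL with zero risk needs $\Omega(\log L)$ scores, and least squares needs exactly $2k-1$ for large $L$.
- We prove a lower bound for arbitrary convex losses and decoders. It is tight up to an absolute constant for all parameters, and exact for small $\varepsilon$ and large $L$.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 presents the loss and compares it with the alternatives. Section 5 treats arbitrary convex losses. Appendix A states the results we quote, and Appendix B contains the proofs.

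## 2. Related Work

Our question connects partial labels with the dimension of convex surrogates.

### 2.1 Consistent Losses for Partial Labels

Liu and Dietterich (2014) bound the sample complexity of empirical risk minimization under small ambiguity degree. Consistent methods under various assumptions are given by Cid-Sueiro (2012), Feng et al. (2020), Lv et al. (2020) and Cabannes et al. (2020). For the multiclass $0/1$ loss, these methods keep about one score per label. Our loss is the convex envelope of a Euclidean instance of the infimum loss of Cabannes et al.

### 2.2 The Dimension of Convex Surrogates

The closest work is that of Ramaswamy and Agarwal (2016), who introduced the convex calibration dimension. They show that the $0/1$ loss needs $L-1$ scores when the conditional distribution of the label is arbitrary, so any substantial saving requires an assumption on the labels. Nueve et al. (2024) trade dimension against low-noise assumptions in the fully supervised case.

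The lower bounds of Ramaswamy and Agarwal, and their extension by Finocchiaro et al. (2021), exploit distributions at which several predictions tie. Our setting has no ties: the distributions belonging to different labels form disjoint compact sets. We therefore need a global argument.

### 2.3 Geometric Tools

We use variants of the theorem of Tverberg (1966), and a formula for generic subspace intersections that was also used to list-decode Reed–Solomon codes (Tian, 2019; Brakensiek et al., 2023). The polynomial in Proposition 6 comes from the classical proof that cyclic polytopes are neighborly. Grivas et al. (2024) use related geometry to represent sparse multi-label outputs. The layered covers behind Proposition 7 are in the spirit of Ostrand (1965), and choosing compatible labels by a fixed-point argument is in the spirit of Aharoni and Haxell (2000).

## 3. Formulation

Fix integers $2\le k\le L$ and a real $0<\varepsilon<1$. Write $[L]=\{1,\dots,L\}$. A *bag* is a nonempty set $\mathbf y\subseteq[L]$ with $|\mathbf y|\le k$. A distribution of inputs $X$, labels $Y$ and bags $\mathbf Y\ni Y$ has *ambiguity degree* at most $\varepsilon$ if $P(z\in\mathbf Y\mid X=x,Y=y)\le\varepsilon$ whenever $z\ne y$ (Cour et al., 2011).

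Let $\Delta_y$ be the simplex of distributions on bags containing $y$. If the input determines the label $y$, the conditional law of the bag lies in the polytope

$$\mathcal Q_y=\{Q\in\Delta_y:\ Q(z\in\mathbf Y)\le\varepsilon\text{ for all }z\ne y\}.$$

A *scheme with $d$ scores* consists of a convex function $\mathcal L(\cdot,\mathbf y):\mathbb R^d\to[0,\infty)$ for each bag, and an arbitrary decoder $\pi:\mathbb R^d\to[L]$. The learner fits $g:\mathcal X\to\mathbb R^d$ and predicts $\pi(g(x))$. We write $\mathcal L(u,Q)=\mathbb E_Q[\mathcal L(u,\mathbf Y)]$.

**Definition 1 (Consistent and zero-risk schemes)** *A scheme is* consistent *if, for every $y$ and every $Q\in\mathcal Q_y$,*

$$\inf_{u:\,\pi(u)\ne y}\mathcal L(u,Q)>\inf_{u}\mathcal L(u,Q).\tag{1}$$

*It is* zero-risk *if the right-hand side is $0$ for all such $y$ and $Q$.*

Condition (1) is the usual pointwise form of infinite-sample consistency (Zhang, 2004). The basic example is CLPL with the arg max decoder:

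$$\mathcal L_\psi(g,\mathbf y)=\psi\Big(\frac1{|\mathbf y|}\sum_{a\in\mathbf y}g_a\Big)+\sum_{a\notin\mathbf y}\psi(-g_a),\qquad g\in\mathbb R^L.$$

For the hinge, exponential and logistic $\psi$ it is zero-risk: take $g_y=2kt$ and all other scores $-t$, and let $t\to\infty$. It is then consistent by Propositions 1 and 6 of Cour et al. (2011). Table 1 defines the quantities we study.

| Symbol | Meaning |
|---|---|
| $D$ | fewest scores in a consistent scheme |
| $D_0$ | fewest scores in a consistent zero-risk scheme |
| $r$ | $\lceil 1/\varepsilon\rceil$, so that $1/r\le\varepsilon<1/(r-1)$ |
| $d^*$ | $k-1+\max\{1,\lfloor (k-1)/(r-1)\rfloor\}$ |

Table 1: Main quantities. Note that $D\le D_0$ and $k\le d^*\le 2k-2$.

## 4. A Convex Loss with Few Scores

We represent each label by a point and each bag by a simplex.

### 4.1 The Hull Loss

Call a finite family of points *generic* if their coordinates are algebraically independent over $\mathbb Q$. Independent Gaussian points are generic almost surely. Choose generic codewords $v_1,\dots,v_L\in\mathbb R^{d^*}$ and define

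$$\textbf{Hull loss:}\quad\mathcal L^{hull}(u,\mathbf y)=\operatorname{dist}\big(u,\operatorname{conv}\{v_a:a\in\mathbf y\}\big).\tag{2}$$

This loss is convex in $u$, and it vanishes at $v_y$ for every bag containing $y$. In such a low dimension the simplices may cross, so the risk can also vanish far from $v_y$.

The decoder uses the fact that any $r-1$ wrong labels are simultaneously absent from the bag with positive probability. Let

$$\rho_y(u)=\max_{\substack{T\subseteq[L]\setminus\{y\}\\|T|\le r-1}}\ \min_{\substack{\mathbf y\ni y\\ \mathbf y\cap T=\emptyset}}\mathcal L^{hull}(u,\mathbf y),\qquad \pi(u)=\arg\min_y\rho_y(u),\tag{3}$$

with ties broken by index.

### 4.2 Consistency

The geometric content of the construction is that no point is compatible with two labels.

**Lemma 2 (Separation)** *There is $\gamma>0$ such that $\max\{\rho_y(u),\rho_{y'}(u)\}\ge\gamma$ for all $u\in\mathbb R^{d^*}$ and all $y\ne y'$.*

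We rescale the codewords so that $\gamma=1$.

**Proposition 3 (Risk bound)** *For every distribution with ambiguity degree at most $\varepsilon$ and every measurable $g:\mathcal X\to\mathbb R^{d^*}$,*

$$P\big(\pi(g(X))\ne Y\big)\le\frac{\mathbb E[\mathcal L^{hull}(g(X),\mathbf Y)]}{1-(r-1)\varepsilon}.$$

*The scheme is consistent and zero-risk, so $D_0\le d^*$ for every $L$.*

The scheme for $r=2$ has $2k-2$ scores and works for all $\varepsilon<1$ at once. Its bound has the same factor $1/(1-\varepsilon)$ as Proposition 1 of Cour et al. (2011).

### 4.3 Optimality Among Zero-risk Losses

A convex loss that is small at the codewords of a bag is small on their convex hull. With one score fewer than $d^*$, these hulls must cross in a pattern that confuses two labels.

**Proposition 4 (Exact number of scores)** *For all $k$ and $\varepsilon$, and all sufficiently large $L$, we have $D_0=d^*$. The condition $L\ge rk$ suffices if $r$ is a prime power or if $d^*=k$.*

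| Ambiguity degree | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=10$ |
|---|---|---|---|---|---|
| $1/2\le\varepsilon<1$ | 2 | 4 | 6 | 8 | 18 |
| $1/3\le\varepsilon<1/2$ | 2 | 3 | 4 | 6 | 13 |
| $1/4\le\varepsilon<1/3$ | 2 | 3 | 4 | 5 | 12 |
| $1/5\le\varepsilon<1/4$ | 2 | 3 | 4 | 5 | 11 |
| $0<\varepsilon<1/5$ | 2 | 3 | 4 | 5 | 10 |

Table 2: Values of $d^*$.

### 4.4 Comparison with CLPL and Least Squares

One might keep CLPL and restrict its scores to a subspace. If the zero-risk property is to be retained, this cannot remove the dependence on $L$.

**Proposition 5 (Compressing CLPL)** *Let $\psi\ge0$ be convex and non-increasing with $\psi(0)>0$, and let $A:\mathbb R^d\to\mathbb R^L$ be affine. If $\mathcal L_\psi(A(u),\mathbf y)$ is zero-risk, then $d\ge\log_3L-1$.*

Another standard approach assigns a target $t(\mathbf y)\in\mathbb R^d$ to each bag and uses the loss $\|u-t(\mathbf y)\|^2$. This removes the dependence on $L$, but gains nothing from a small ambiguity degree.

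**Proposition 6 (Least squares)** *There is a least-squares scheme with $2k-1$ scores that is consistent for every $\varepsilon<1$. If $L\ge8rk^4$, no least-squares scheme with fewer scores is consistent.*

## 5. Arbitrary Convex Losses

A general convex loss need not have codewords, and its minimizer may move with the distribution of the extra labels. The next bound requires no structure beyond convexity.

**Proposition 7 (General lower bound)** *For every integer $1\le n\le k$,*

$$D>n-\frac{20n^2}{\varepsilon L}.$$

The proof reverses the direction of learning. Minimizing a slightly regularized loss maps bag distributions continuously to score vectors. If there are too few scores, we can map each score vector back to bag distributions for which it cannot be optimal. Brouwer's theorem then gives a contradiction.

**Corollary 8** *For all $k$, $L$ and $\varepsilon$,*

$$\min\{k/2,\ \varepsilon L/80\}<D\le D_0\le\min\big\{2k-2,\ \max\{2,4\varepsilon L\}\big\}.$$

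*If $\varepsilon L\ge20k^2$, then $k\le D\le d^*$. If in addition $k=2$ or $\varepsilon<2/(k+1)$, then $D=k$.*

For example, with bags of at most three names, $\varepsilon<1/2$ and a large enough cast, three scores suffice and no convex loss works with two.

## 6. Conclusion

For deterministic labels, the number of scores needed for convex learning is set by the bag size. We determined it exactly for zero-risk losses with many labels, and up to an absolute constant for all convex losses and all parameters. When $d^*>k$, we have not decided whether a loss with positive optimal risk can do better than $d^*$. For large $L$, the possible saving is at most a factor $\min\{2,1/(1-\varepsilon)\}$.

These results concern consistency only. The scale of the codewords grows with $L$, and decoder (3) searches over bags, so we claim no improvement in sample size or running time.

## Appendix A. Quoted Results

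Besides Brouwer's theorem, the minimax theorem and Carathéodory's theorem, we use the following.

**Theorem 9 (Tian, 2019; Brakensiek et al., 2023)** *Let $W$ be an $m\times L$ matrix with algebraically independent entries, and let $W_A$ be the span of the columns indexed by $A$. For sets $A_1,\dots,A_\ell$ of size at most $m$,*

$$\dim\bigcap_{j}W_{A_j}=\max_{P_1\sqcup\dots\sqcup P_s=[\ell]}\Big(\sum_{i=1}^s\Big|\bigcap_{j\in P_i}A_j\Big|-(s-1)m\Big),$$

*where the maximum is over partitions into nonempty parts.*

Call $r$ pairwise disjoint subfamilies of a family of points a *Tverberg family* if their convex hulls have a common point.

**Theorem 10 (Tverberg families)** *Let $d\ge1$ and $r\ge2$.*

*(a) (Tverberg, 1966) Any $(r-1)(d+1)+1$ points in $\mathbb R^d$ contain a Tverberg family.*

*(b) (Jojić et al., 2017, affine case) Let $r$ be a prime power, and let integers $q\ge0$ and $0\le s<r$ satisfy $rq+s\ge(r-1)d$. Any $(r-1)(d+2)+1$ points in $\mathbb R^d$ contain a Tverberg family in which $s$ sets have at most $q+2$ points and the others have at most $q+1$.*

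*(c) (Pór, 2018) Every sufficiently long generic sequence in $\mathbb R^d$ has a subsequence of length $(r-1)(d+1)+1$ all of whose rainbow partitions are Tverberg families. A partition into $r$ parts is* rainbow *if each block of positions $\{(r-1)(i-1)+1,\dots,(r-1)i+1\}$, for $1\le i\le d+1$, meets every part.*

Part (c) is from a preprint. We use it only in Proposition 4, when $r$ is not a prime power and $d^*>k$.

**Theorem 11 (van Kampen–Flores; see Matoušek, 2003)** *Consider the simplicial complex of all subsets of size at most $k$ of a set of size $2k+1$. Under any continuous map of this complex to $\mathbb R^{2k-2}$, two disjoint faces have intersecting images.*

## Appendix B. Proofs

**Proof of Lemma 2.** Write $d=d^*$ and $c=d+1-k$. By the definition of $d^*$, we have $c\ge1$ and $(r-1)(c+1)>k-1$. Hence

$$r(c+1)-1>d.\tag{4}$$

Fix $u$. A *support* is an inclusion-minimal set $A$ of at most $k$ labels such that $u$ lies in the affine hull of $\{v_a:a\in A\}$. Every bag with zero loss at $u$ contains a support. We first show that

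$$\sum_{A\text{ a support}}(d+1-|A|)\le d.\tag{5}$$

Let $A_1,\dots,A_\ell$ be the distinct supports; we may assume $\ell\ge1$. Apply Theorem 9 to the columns $(1,v_a)\in\mathbb R^{d+1}$. This is allowed because multiplying the columns by further independent transcendentals makes the entries algebraically independent and changes no span.

Let $V=\bigcap_jW_{A_j}$, which contains $(1,u)$. Take a maximizing partition and put $B_i=\bigcap_{j\in P_i}A_j$. The subspace $\bigcap_iW_{B_i}$ of $V$ has dimension at least $\sum_i|B_i|-(s-1)(d+1)=\dim V$, so it equals $V$. Thus $(1,u)\in W_{B_i}$ for every $i$. Minimality gives $A_j=B_i$ for all $j\in P_i$, so every part is a singleton. Therefore $1\le\dim V=d+1-\sum_j(d+1-|A_j|)$, which is (5).

Now suppose that $\rho_y(u)=\rho_{y'}(u)=0$ with $y\ne y'$. If some support is a singleton $\{a\}$, it is the only support by (5). One of the two labels differs from $a$, and $T=\{a\}$ shows that its value of $\rho$ is positive. So all supports have at least two labels.

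Let $h$ be the number of supports with fewer than $k$ labels. Among supports with exactly $k$ labels, let $b$ contain $y$ but not $y'$, and let $b'$ contain $y'$ but not $y$. Put $e=1$ if some support with $k$ labels contains both, and $e=0$ otherwise. By symmetry assume $b\le b'$.

Form $T$ by taking a label other than $y$ from each of the $h+b$ supports just counted, and adding $y'$ if $e=1$. A zero-loss bag containing $y$ either contains a support with fewer than $k$ labels or is itself a support with $k$ labels. In both cases it meets $T$. Since $\rho_y(u)=0$, we must have $|T|\ge r$, and so $h+b+e\ge r$. By (5) and $2c\ge c+1$,

$$d\ge h(c+1)+(b+b'+e)c\ge(h+b)(c+1)+ec\ge r(c+1)-e.$$

This contradicts (4).

Thus $\max\{\rho_y,\rho_{y'}\}$ is everywhere positive. It is continuous and tends to infinity with $\|u\|$, so it has a positive minimum. Take the least such minimum over all pairs. ■

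**Proof of Proposition 3 (Risk bound).** Suppose $\pi(u)\ne y$. Then $\rho_y(u)\ge\rho_{\pi(u)}(u)$, so $\rho_y(u)\ge1$ by Lemma 2. Hence there is a set $T$ of at most $r-1$ wrong labels such that every bag containing $y$ and avoiding $T$ has loss at least $1$. By the union bound,

$$\mathcal L^{hull}(u,Q)\ge1-(r-1)\varepsilon>0\qquad\text{for all }Q\in\mathcal Q_y.$$

Applying this conditionally on $(X,Y)$ gives the risk bound. Since $\mathcal L^{hull}(v_y,Q)=0$, the scheme is consistent and zero-risk. ■

**Lemma 12** *In a zero-risk scheme, for every $\eta>0$ there are generic points $v_1,\dots,v_L$ such that $\mathcal L(u,\mathbf y)<\eta$ for every bag $\mathbf y$ and every $u\in\operatorname{conv}\{v_a:a\in\mathbf y\}$.*

**Proof.** Some $Q\in\mathcal Q_a$ gives positive mass to every bag containing $a$: put mass $1-\varepsilon$ on $\{a\}$ and spread the rest uniformly. A point $v_a$ with sufficiently small $\mathcal L(v_a,Q)$ has loss below $\eta$ on all these bags. Finite convex functions are continuous, so we may perturb the points to be generic. Convexity extends the bound to the hulls. ■

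**Proof of Proposition 4 (Exact number of scores).** Suppose that a consistent zero-risk scheme has $d<d^*$ scores. A *sunflower at $y$* is a list of $r$ bags containing $y$ in which no other label occurs twice. The uniform distribution on such a list belongs to $\mathcal Q_y$, because $1/r\le\varepsilon$.

There are finitely many sunflowers. Let $\eta>0$ be the least left-hand side of (1) over all of them, and take points $v_a$ from Lemma 12. If $u$ lies in the hulls of all bags of a sunflower at $y$, its risk is below $\eta$, so $\pi(u)=y$. We find a single $u$ with this property for two different labels.

*Case 1: $d\le k-1$.* Since $L\ge rk$, Theorem 10(a) gives disjoint label sets $A_1,\dots,A_r$ whose hulls contain a common point $u$. Fix any label $y$. For each $i$ there is $A_i'\subseteq A_i$ with $|A_i'|\le d$ such that $u$ lies in the hull of $\{y\}\cup A_i'$. This is trivial if $u=v_y$. Otherwise, follow the ray from $v_y$ through $u$ to its last point in the hull of $A_i$. That point lies in a face of dimension at most $d-1$, to which Carathéodory's theorem applies. The bags $\{y\}\cup A_i'$ form a sunflower at $y$. So $\pi(u)=y$ for every $y$, which is impossible.

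*Case 2: $k\le d<d^*$.* Now $d+1\le r(k-1)/(r-1)$, that is,

$$(r-1)(d+1)\le r(k-1).\tag{6}$$

We claim that there is a Tverberg family with $|A_1|\le k$ and $|A_i|\le k-1$ for $i\ge2$. If $r$ is a prime power, apply Theorem 10(b) with $q=k-2$ and $s=1$. Its hypothesis is (6), and it needs $(r-1)(d+2)+1\le rk$ points.

For other $r$ and large $L$, use Theorem 10(c). Assign the $d$ positions shared by consecutive blocks to the $r$ parts cyclically, and complete each block to a rainbow. Each part has size $d+1$ minus its number of shared positions, so the sizes differ by at most one. By (6) they sum to at most $r(k-1)+1$. The claim follows.

If $|A_1|=k$, choose distinct $y,y'\in A_1$. Otherwise choose any two labels. The sets $\{y\}\cup A_i$ form a sunflower at $y$, and the sets $\{y'\}\cup A_i$ form one at $y'$. The common point of the Tverberg family must decode to both labels, a contradiction. Proposition 3 gives the matching upper bound. ■

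**Proof of Proposition 5 (Compressing CLPL).** Apply Lemma 12 with $\eta=\psi(0)$ and put $g^y=A(v_y)$. The bag $\{y\}$ shows that $g^y_y>0$ and $g^y_z<0$ for $z\ne y$. The bag $\{y,z\}$ shows that $g^y_y+g^y_z>0$.

The $L$ vectors $g^y/g^y_y$ therefore have supremum norm $1$ and pairwise distances greater than $1$. They span a space of dimension at most $d+1$. In that space, the balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$. Comparing volumes gives $L\le3^{d+1}$. ■

**Proof of Proposition 6 (Least squares).** For the construction, list a bag as $a_1,\dots,a_k$, repeating labels if necessary. Let $t(\mathbf y)$ consist of the coefficients of degrees $1,\dots,2k-1$ of

$$p_{\mathbf y}(s)=\prod_{i=1}^k(s-a_i)^2.$$

Decode $u$ as a label $a$ minimizing $a^{2k}+\sum_iu_ia^i$. For $Q\in\mathcal Q_y$, the risk is minimized at $\bar u=\mathbb E_Q[t(\mathbf Y)]$. There the decoder minimizes $\mathbb E_Q[p_{\mathbf Y}(a)]$, which is zero for $a=y$ and positive for all other labels. So $\pi=y$ near $\bar u$. The excess risk is $\|u-\bar u\|^2$, and (1) follows.

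For the lower bound, suppose that a consistent scheme has $d\le2k-2$. The polytopes $C_y=\{\mathbb E_Q[t(\mathbf Y)]:Q\in\mathcal Q_y\}$ are pairwise disjoint. Choose affine functions $s_{yy'}=-s_{y'y}$ with $s_{yy'}>0$ on $C_y$.

Call a bag $\mathbf y\ni y$ *bad for $(y,y')$* if $s_{yy'}(t(\mathbf y))\le0$. The bag $\{y\}$ is not bad, and no sunflower at $y$ consists of bad bags. Take a maximal family of bad bags that pairwise intersect only in $y$. Their extra labels form a set $S_{yy'}\not\ni y$, of size at most $(r-1)(k-1)$, that meets every bad bag.

In a uniformly random set $J$ of $2k+1$ labels, the expected number of triples of distinct $y,y',z\in J$ with $z\in S_{yy'}$ is less than

$$\frac{8k^3(r-1)(k-1)}{L-2}\le1.$$

Fix $J$ with no such triple. Then no bag in $J\setminus\{y'\}$ is bad for $(y,y')$, for any distinct $y,y'\in J$.

Map the barycenter of each bag $\mathbf y\subseteq J$ to $t(\mathbf y)$, and extend linearly over the barycentric subdivision. By Theorem 11, some point $u$ is an average of $t$ over each of two chains of bags whose largest members are disjoint. Take $y$ in the smallest bag of the first chain and $y'$ in that of the second. The first chain gives $s_{yy'}(u)>0$ and the second gives $s_{y'y}(u)>0$, a contradiction. ■

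**Lemma 13** *Let $N_1,\dots,N_n$ be disjoint nonempty finite subsets of $\mathbb R^d$ whose union is generic. Let $N_j(u)$ be the set of points of $N_j$ nearest to $u$. Then $\sum_j(|N_j(u)|-1)\le d$ for every $u$.*

**Proof.** Choose a base point $c_j\in N_j(u)$ for each $j$. Every other $c\in N_j(u)$ satisfies $2\langle c-c_j,u\rangle=\|c\|^2-\|c_j\|^2$. Given $d+1$ such equations, the determinant with rows $(c-c_j,\ \|c\|^2-\|c_j\|^2)$ would vanish. This determinant is a nonzero integer polynomial in the coordinates. Indeed, it equals $\pm2$ when the base points are $0$ and the other points are $e_1,\dots,e_d,-e_1$. This contradicts genericity. ■

**Proof of Proposition 7 (General lower bound).** Take a consistent scheme with $d$ scores; necessarily $d\ge1$. We may assume $d<n$ and $\varepsilon L>20n$, since otherwise the bound is immediate.

*Step 1: a continuous minimizer.* Each side of (1) is a finite, concave, upper semicontinuous function of $Q$. Such a function is continuous on a polytope (Rockafellar, 1970, Theorem 10.2). So the gap in (1) is at least $3\delta$ throughout $\bigcup_y\mathcal Q_y$, for some $\delta>0$.

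By continuity and compactness, some closed ball $B$ contains a $\delta$-approximate minimizer of $\mathcal L(\cdot,Q)$ for all these $Q$. Choose $\kappa>0$ with $\kappa\|u\|^2\le\delta$ on $B$. For *every* distribution $Q$ on bags, define

$$f(Q)=\arg\min_{u\in B}\ \big(\mathcal L(u,Q)+\kappa\|u\|^2\big).$$

The minimizer is unique, so $f$ is continuous. The objective is affine in $Q$, so every fiber $f^{-1}(u)$ is convex. For $Q\in\mathcal Q_y$, the point $f(Q)$ has excess risk at most $2\delta$ and therefore decodes to $y$. The compact sets $U_y=f(\mathcal Q_y)$ are thus pairwise disjoint. Choose pairwise disjoint closed neighborhoods $V_y$ of them in $B$.

*Step 2: certificates.* Say that a probability vector $m$ on $[L]\setminus\{y\}$ *certifies $y$ at $u$* if

$$\sum_zm_z\,Q(z\in\mathbf Y)>\varepsilon\qquad\text{for all }Q\in\Delta_y\text{ with }f(Q)=u.\tag{7}$$

Let $u\notin U_y$. The set $\Delta_y\cap f^{-1}(u)$ is compact and convex, and each of its members has $\max_{z\ne y}Q(z\in\mathbf Y)>\varepsilon$. The minimax theorem gives a certificate. If the set is empty, every $m$ is one.

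A fixed $m$ certifies $y$ on an open subset of $B$, because it fails exactly on the image under $f$ of a compact set. Convex combinations of certificates at $u$ are certificates at $u$. Take a partition of unity subordinate to these open sets and the interior of $V_y$, using an arbitrary $m$ on the latter.

Doing this for each $y$ gives a continuous row-stochastic $L\times L$ matrix $M(u)$, with zero diagonal, whose row $y$ certifies $y$ at every $u\notin V_y$.

*Step 3: layers of labels.* Put $\theta=20n/L$. We construct sets $N_1,\dots,N_n$ as in Lemma 13, and a label $\lambda(c)$ for each of their points. We require the following for every $u\in B$, every $j$ and every $c\in N_j(u)$, with $z=\lambda(c)$:

- (a) $u\notin V_z$;
- (b) $\sum_aM_{az}(u)<4$;
- (c) $\sum_{i<j}\sum_{c'\in N_i(u)}\big(M_{z\lambda(c')}(u)+M_{\lambda(c')z}(u)\big)<\theta$.

Suppose the layers before $j$ have been built. Let $G_z$ be the set of $u\in B$ at which the label $z$ satisfies (a)–(c). It is open in $B$, because $M$ is continuous and nonnegative, and $N_i(u')\subseteq N_i(u)$ for $u'$ near $u$.

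These sets cover $B$. At any $u$, at most one label violates (a). At most $L/4$ labels violate (b), since the entries of $M(u)$ sum to $L$. By Lemma 13, the sum in (c) has at most $j-1+d<2n$ terms. Summed over all $z$, each term contributes less than $5$, by row-stochasticity and by (b) for the earlier layers. So fewer than $10n/\theta=L/2$ labels violate (c). Since $L\ge4$, some label satisfies all three conditions.

Choose $N_j$, keeping the union of the layers generic, so dense in $B$ that each closed Voronoi cell meets $B$ in a set of diameter below a Lebesgue number of this cover. Each such set lies in some $G_z$, and we give its center the label $z$. This completes the induction.

*Step 4: a fixed point.* Let $p=(p^1,\dots,p^n)$, where $p^j$ is a distribution on $N_j$. Draw $c_j\sim p^j$ independently and put $y_j=\lambda(c_j)$. Let $Q_p$ be the law of $\{y_1,\dots,y_n\}$. This set is a bag because $n\le k$, and $Q_p$ is continuous in $p$.

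For $\beta>0$, set $p^j_{\beta,u}(c)\propto\exp(-\beta\|u-c\|)$. By Brouwer's theorem, the map $u\mapsto f(Q_{p_{\beta,u}})$ has a fixed point in $B$. Let $\beta\to\infty$ along a sequence on which these fixed points and their weights converge. In the limit we obtain $u$ and $p$ with $f(Q_p)=u$, where each $p^j$ is supported on $N_j(u)$.

By Lemma 13, at least $n-d$ layers have $|N_j(u)|=1$. For such a layer $y_j$ is deterministic, so $Q_p\in\Delta_{y_j}$. By (a), row $y_j$ of $M=M(u)$ is a certificate. Thus (7) gives

$$\varepsilon<\sum_zM_{y_jz}\,Q_p(z\in\mathbf Y)\le\sum_{i\ne j}\mathbb E[M_{y_jy_i}].$$

Sum over these layers, add the nonnegative terms for the remaining layers, and apply (c):

$$(n-d)\varepsilon<\sum_{j=1}^n\sum_{i<j}\mathbb E\big[M_{y_jy_i}+M_{y_iy_j}\big]\le n\theta=\frac{20n^2}{L}.$$

This is the claimed bound. ■

**Proof of Corollary 8.** Let $n=\min\{k,\lfloor\varepsilon L/40\rfloor\}$. Then $D>n/2$, by Proposition 7 if $n\ge1$ and trivially if $n=0$. Hence $D\ge(n+1)/2>\min\{k/2,\varepsilon L/80\}$.

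Proposition 3 gives $D_0\le2k-2$. Put $k'=\max\{2,1+\lfloor2\varepsilon L\rfloor\}$, so that $2k'-2\le\max\{2,4\varepsilon L\}$. If $k'\ge k$, the upper bound follows.

Otherwise $k'<L$, which forces $\varepsilon<1/2$. Use the hull scheme for bag size $k'$ and $r=2$, and give zero loss to larger bags. Under $Q\in\mathcal Q_y$, Markov's inequality shows that larger bags have probability at most $\varepsilon(L-1)/k'<1/2$. As in Proposition 3, every $u$ with $\pi(u)\ne y$ has risk at least $1/2-\varepsilon>0$, while $v_y$ has risk zero. So $D_0\le2k'-2$.

Finally, if $\varepsilon L\ge20k^2$, Proposition 7 with $n=k$ gives $D>k-1$. Also $d^*=k$ whenever $r>(k+1)/2$, which holds if $k=2$ or $\varepsilon<2/(k+1)$. ■
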